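\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\S{\mathcal{S}}
\def\tr{{\mathsf T}}

\title{Doubly exponential cost of rejection control and a limit on the one-step accuracy of unbiased particle filters in linear Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the particle filter with rejection control in detectable linear Gaussian models with nondegenerate noise. For a fixed number of particles, a constant threshold and data drawn from the model, its cost on $T$ measurements is almost surely polynomial in $T$ if a certain closed-loop matrix is stable. The cost is doubly exponential if that matrix has an eigenvalue outside the unit circle. We then consider all online filters that are unbiased at each step, keep their normalized weights bounded below, and estimate each one-step likelihood $z$ by at least about $z^{1+\delta}$. If the matrix is unstable with no eigenvalue on the unit circle, and $\delta$ is below an explicit constant $\delta_*$, the log-likelihood error of every such filter grows exponentially. The constant is sharp when the transition matrix has rank one. In a family of stable two-dimensional models, $\delta_*$ comes arbitrarily close to the exponent of the bootstrap filter, whose cost and error there are only linear in $T$.
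\end{abstract}

\noindent\textbf{Index Terms:} Particle filters, partial rejection control, marginal likelihood, filter divergence, lower bounds

\section{INTRODUCTION}

Rejection control \cite{liu,peters} replaces particles of low weight by simulating again. Kudlicka, Murray, Sch\"on and Lindsten \cite{kmsl} showed how to obtain an unbiased marginal likelihood estimate from such a filter. In their experiments it beat the bootstrap filter at the same total number of propagations, because it spends more of them on difficult measurements. They left the choice of thresholds open. It is natural to hope that good thresholds, or a better acceptance rule, would turn this advantage into a guarantee.

The closely related alive particle filter has variance bounds under strong mixing assumptions \cite{alive}. Sherlock et al.\ \cite{franken} note that its expected running time can be infinite, and cap the work per step without introducing bias. For a fixed number of particles, Kelly and Stuart \cite{ks} write the optimal-proposal filter as a random dynamical system and prove accuracy when its mean update is a contraction. We use the same representation in the case where the update is unstable. Gerber \cite{gerber} shows that large filtering errors recur, because all particles are occasionally displaced together. That argument is also one step of our first proof. Catastrophic divergence has been proved for the ensemble Kalman filter in a specially built nonlinear model \cite{kmt}. Golowich et al.\ \cite{golowich} show that filters without lookahead can need order $\log T/\log\log T$ particles in guided sequence generation.

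We show that the hoped-for guarantee fails in linear Gaussian models, and we measure by how much. Theorem~\ref{thm:cost} separates polynomial from doubly exponential cost for the filter of \cite{kmsl} and gives the exact rate of the latter. The main result, Theorem~\ref{thm:lower}, is not tied to an algorithm. Under a spectral condition on the model, it limits the one-step accuracy that any online, stepwise unbiased filter with a weight floor can have without diverging. Theorem~\ref{thm:sharp} shows that this limit is exact for transition matrices of rank one.

\section{BACKGROUND}

\subsection{State space model}

The state lies in $\mathbb{R}^d$, the initial distribution $\mu_0$ is Gaussian, and
\[
f(x|x')=\N(x;Ax',Q),\qquad g(y|x)=\N(y;Cx,R).
\]
Throughout, $Q$, $R$ and the covariance of $\mu_0$ are positive definite. We also assume that $(A,C)$ is \emph{detectable}: every eigenvector of $A$ in the kernel of $C$ has an eigenvalue of modulus less than one. Write $\bar g=\max g$, $Z_T=p(y_{1:T})$ and $|x|_M^2=x^\tr M^{-1}x$, and let $\rho(\cdot)$ be the spectral radius.

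The measurements have the form
\[
x^*_t=Ax^*_{t-1}+v_t,\qquad y_t=Cx^*_t+\varepsilon_t .
\]
They are \emph{drawn from the model} if $x_0^*\sim\mu_0$, $v_t\sim\N(0,Q)$ and $\varepsilon_t\sim\N(0,R)$, all independently. Define
\[
S=CQC^\tr+R,\quad K=QC^\tr S^{-1},\quad F=(I-KC)A,\quad \Sigma=Q-KSK^\tr ,
\]
and $\lambda=\rho(F)$. The matrix $\Sigma$ is positive definite, and completing the square gives $f(x|x')g(y|x)=h(y|x')q(x|x',y)$, where
\[
h(y|x')=\N(y;CAx',S),\qquad q(x|x',y)=\N(x;Fx'+Ky,\Sigma).
\]

\subsection{Particle filters}

At time $t$ a filter produces a set $\S_t$ of particles $x_t^n$ with normalized weights $W_t^n$, and a factor $\hat z_t$. Its estimate of $Z_T$ is $\widehat Z_T=\prod_{t=1}^T\hat z_t$. The factor is meant to estimate the \emph{one-step likelihood}
\[
z_t=\sum_m W^m_{t-1}\,h(y_t|x^m_{t-1}).
\]
A \emph{propagation} is one draw from $f(\cdot|x^m_{t-1})$, and $P_t$ is the number of propagations made at time $t$.

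The particle filter with rejection control (PF-RC) \cite{kmsl} starts from $N$ equally weighted draws from $\mu_0$. At time $t$ it picks a parent according to the weights, propagates it to $x$, and accepts $x$ with probability $\min(1,g(y_t|x)/c_t)$. This continues until there are $N+1$ acceptances. The first $N$ accepted particles form $\S_t$, with unnormalized weights $w^n_t=\max(g(y_t|x^n_t),c_t)$, and
\[
\hat z_t=\frac{\sum_{n=1}^N w_t^n}{P_t-1}.
\]
We take $0<c_t\le\bar g$. If the thresholds are fixed before the run, $\widehat Z_T$ is unbiased \cite{kmsl}.

\section{LIMITS OF REJECTION CONTROL}

When all particles predict $y_t$ badly, rejection control keeps simulating until it has samples from approximately $q$. Their errors then evolve under $F$ instead of $A$. If $F$ is unstable, each correction makes the next prediction worse, and a prediction error of size $r$ costs about $e^{r^2/2}$ propagations.

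\begin{theorem}\label{thm:cost}
Fix $N\ge1$. Let the measurements and thresholds be generated before the run in any way such that $\E|x_0^*|^2<\infty$ and, for some $\alpha>0$,
\[
\sup_{t\ge1}\E\big[e^{\alpha(|v_t|^2+|\varepsilon_t|^2)}+c_t^{-\alpha}\big]<\infty .
\]
\begin{enumerate}
\item[(a)] If $\lambda<1$, the PF-RC satisfies $\sum_{t\le T}P_t=T^{O(1)}$ almost surely, and $\E|\log(Z_T/\widehat Z_T)|=O(T)$.
\item[(b)] If $\lambda>1$, then almost surely
\[
\lim_{T\to\infty}\frac1T\log\log\sum_{t\le T}P_t=\lim_{T\to\infty}\frac1T\log\log\frac{Z_T}{\widehat Z_T}=2\log\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix A. \end{proof}

The hypothesis allows constant thresholds and Gaussian-mixture outliers, as in the first experiment of \cite{kmsl}. For data drawn from the model it also allows any fixed percentile of the exact predictive distribution of the weights (Appendix D). This is the idealized form of the pilot run in their second experiment.

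We now ask whether another algorithm could do better. Call a filter \emph{online} if step $t$ uses only its own history, $y_{1:t}$ and fresh random numbers. Let $\E_t$ denote expectation given that history and $y_{1:t}$. For $\delta\ge0$ and $\Lambda\ge2$, a \emph{$(\delta,\Lambda)$-filter} is an online filter that starts from at most $\Lambda$ draws from $\mu_0$ and has the following properties almost surely at every step.
\begin{itemize}
\item[(U)] \emph{Unbiasedness.} For every measurable $\varphi\ge0$,
\[
\E_t\Big[\hat z_t\sum_nW_t^n\varphi(x_t^n)\Big]=\sum_mW^m_{t-1}\int\varphi(x)f(x|x^m_{t-1})g(y_t|x)\,dx .
\]
\item[(F)] \emph{Weight floor.} $W^n_t\ge1/\Lambda$ for all $n$, including at $t=0$.
\item[(A)] \emph{One-step accuracy.} $\E_t\big[\log^+(z_t^{1+\delta}/\hat z_t)\big]\le\log\Lambda$.
\end{itemize}
Property (U) is the identity behind the unbiasedness proof in \cite{kmsl}. Property (F) holds for any filter that ends each step by resampling to at most $\Lambda$ equally weighted particles. In (A), $\delta$ is the fraction by which $-\log\hat z_t$ may exceed $-\log z_t$ on a very surprising measurement.

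The PF-RC with constant threshold $c$ is a $(0,3N\bar g/c)$-filter (Appendix D). The fully adapted filter \cite{ps} has $\hat z_t=z_t$ and equal weights, so it also has $\delta=0$. The definition places no restriction on proposals, acceptance rules, resampling schemes or the amount of computation.

If $F$ has no eigenvalue on the unit circle and $\lambda>1$, define
\begin{equation}\label{eq:dstar}
\delta_*=\Big(\max_{|\xi|=1}\big\|S^{-1/2}CA(\xi I-F)^{-1}\Sigma^{1/2}\big\|\Big)^{-2},
\end{equation}
where $\xi$ is complex and $\|\cdot\|$ is the spectral norm. Detectability gives $CA\ne0$, so $0<\delta_*<\infty$.

\begin{theorem}\label{thm:lower}
Let the measurements be drawn from the model. Suppose that $\lambda>1$, that $F$ has no eigenvalue on the unit circle, and that $0\le\delta<\delta_*$. There are $\kappa<\infty$ and $\lambda_0>1$, depending only on the model and $\delta$, such that for every $(\delta,\Lambda)$-filter and every $T\ge2$,
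\[
\Pr\big(\log(Z_T/\widehat Z_T)\ge\lambda_0^T\big)\ge1-\frac{\kappa\log\Lambda}{\log T}.
\]
If also $\rho(A)\le1$ and every particle after time $0$ is the result of a propagation, the same bound holds for the event $\sum_{t\le T}P_t\ge\exp(\lambda_0^T)$. In each case the event almost surely occurs for all large $T$.
\end{theorem}
\begin{proof} Given in Appendix B. \end{proof}

The proof has two parts. First, (U), (F) and (A) confine every particle to within about $\sqrt\delta$ times the prediction error of a mean of $q$. The filter therefore acts as a feedback controller of gain $\sqrt\delta$ around $F$. Second, a gain below $\sqrt{\delta_*}$ cannot remove the instability. This part uses the small-gain and stability-radius ideas of control theory \cite{hp,rantzer}.

Suppose now that $A=u\ell^\tr$ has rank one. The only possible nonzero eigenvalue of $F$ is $\mu=\ell^\tr(I-KC)u$. If $\lambda=|\mu|>1$, then \eqref{eq:dstar} becomes
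\begin{equation}\label{eq:rankone}
\delta_*=\frac{(\lambda-1)^2}{\sigma^2},\qquad \sigma^2=\ell^\tr\Sigma\ell\;|Cu|_S^2 .
\end{equation}
Given $\delta>\delta_*$, choose $\gamma$ with $\lambda-1<\gamma\sigma<\lambda$ and $\gamma^2<\delta$, and set
\[
J=\gamma\,\operatorname{sign}(\mu)\,\sigma^{-1}\,\Sigma\ell\,u^\tr C^\tr S^{-1}.
\]
Algorithm~\ref{alg} is a one-particle rejection filter that uses $J$ to correct only part of the prediction error.

\begin{algorithm}[t]
\caption{Rejection filter with partial correction}\label{alg}
\begin{algorithmic}
\State $x_0\sim\mu_0$
\For{$t=1$ \textbf{to} $T$}
\State $\nu\gets y_t-CAx_{t-1}$
\State $\tilde q\gets\N(Ax_{t-1}+(K+J)\nu,\ \Sigma/2)$
\State $H\gets(2^d\det Q/\det\Sigma)^{1/2}\exp(|(K+J)\nu|_Q^2)$
\Repeat
\State $x_t\sim f(\cdot|x_{t-1})$ \Comment{Propagate}
\Until{accepted, with probability $\tilde q(x_t)/(Hf(x_t|x_{t-1}))$}
\State $\hat z_t\gets f(x_t|x_{t-1})\,g(y_t|x_t)/\tilde q(x_t)$
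\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Let $A$ have rank one, $\lambda>1$ and $\delta>\delta_*$, and let the measurements be drawn from the model. Then Algorithm~\ref{alg} is a $(\delta,\Lambda)$-filter for some $\Lambda$. It satisfies $\E|\log(Z_T/\widehat Z_T)|=O(T)$, and $\sum_{t\le T}P_t=T^{O(1)}$ almost surely.
\end{theorem}
\begin{proof} Given in Appendix C. \end{proof}

\section{EXAMPLES}

The calculations for this section are in Appendix D.

\subsection{A model with short memory}

For a scalar state and measurement, $F=AR/S$. The first experiment of \cite{kmsl} has $\lambda=8/35$ and falls under Theorem~\ref{thm:cost}(a). Two state dimensions are enough to change this. For $\beta>2$, let
\begin{equation}\label{eq:example}
A=\begin{pmatrix}0&\beta\\0&0\end{pmatrix},\quad
Q=\begin{pmatrix}1&1\\1&1+\beta^{-2}\end{pmatrix},\quad
C=\begin{pmatrix}1&0\end{pmatrix},\quad R=1,
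\end{equation}
with $\mu_0$ stationary. Since $A^2=0$, states two steps apart are independent. Nevertheless,
\[
\lambda=\frac\beta2,\qquad \delta_*=\frac{(\beta-2)^2}{\beta^2+2}\longrightarrow1\quad(\beta\to\infty).
\]
The bootstrap particle filter (BPF), viewed after its resampling step, satisfies (A) for every $\delta>1$ and for no $\delta<1$. Thus \emph{for every $\delta<1$ there is a model \eqref{eq:example} in which every $(\delta,\Lambda)$-filter built on propagations has doubly exponential cost.} For $\beta=100$ this already applies to $\delta=0.96$. Table~\ref{tab} compares the filters.

\begin{table}[t]
\centering
\caption{Filters for model \eqref{eq:example} with fixed tuning parameters and data drawn from the model. The $O(T)$ errors are in mean, and the other rates hold almost surely.}\label{tab}
\begin{tabular}{l|c|c|c}
Filter & Exponent $\delta$ & Propagations & $|\log(Z_T/\widehat Z_T)|$\\\hline
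PF-RC, constant $c$ & $0$ & $\exp(\lambda^{(2+o(1))T})$ & $\lambda^{(2+o(1))T}$\\
Any $(\delta,\Lambda)$-filter using propagations & $<\delta_*$ & $\ge\exp(\lambda_0^T)$ & $\ge\lambda_0^T$\\
Algorithm~\ref{alg} & any $>\delta_*$ & $T^{O(1)}$ & $O(T)$\\
BPF & any $>1$ & $NT$ & $O(T)$
\end{tabular}
\end{table}

Outliers are one of the motivations for rejection control. In this model a single outlier can start the blow-up, and the size it needs grows only like $\sqrt{\log N}$.

\begin{proposition}\label{prop}
In model \eqref{eq:example} with $\beta\ge10$, run the PF-RC with any $N\ge1$ and constant threshold $c$. Put $s=(3\log(4NT^2\bar g/c))^{1/2}$. If $|y_1|\ge2\beta s$ and $|y_t|\le\beta s$ for $2\le t\le T$, then
\[
\Pr\big(P_T>\exp(\lambda^{2T-2})\big)\ge1-1/T .
\]
\end{proposition}

Measurements drawn from the model satisfy the condition on $y_{2:T}$ with probability at least $1-1/T$.

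\subsection{Object tracking}

The instability also occurs in the standard Wiener-process acceleration model \cite{bsl}. For one coordinate of a single object, with unit sampling interval and unit noise intensity,
\[
A=\begin{pmatrix}1&1&\frac12\\0&1&1\\0&0&1\end{pmatrix},\quad
Q=\begin{pmatrix}\frac1{20}&\frac18&\frac16\\[2pt]\frac18&\frac13&\frac12\\[2pt]\frac16&\frac12&1\end{pmatrix},\quad
C=\begin{pmatrix}1&0&0\end{pmatrix}.
\]
Here $\lambda<1$ exactly when $1/160<R<1/80$. For every $R$ outside $[1/160,1/80]$, we have $\lambda>1$ and no eigenvalue of $F$ lies on the unit circle. Theorem~\ref{thm:cost}(b) and both parts of Theorem~\ref{thm:lower} then apply. This is not the multiple object model of \cite{kmsl}, about which we make no claim.

\section{DISCUSSION AND CONCLUSION}

Rejection control makes each likelihood factor accurate given the current particles. We have shown that in linear Gaussian models this property, combined with stepwise unbiasedness and a weight floor, can force an online filter to diverge. Under the conditions of Theorem~\ref{thm:lower}, a filter of this kind must concede an exponent of at least $\delta_*$, and in model \eqref{eq:example} that can be almost everything the bootstrap filter concedes. Unbiasedness gives no protection, since the mean of $\widehat Z_T$ can be carried by very rare runs. For a linear Gaussian model, the eigenvalues of $F$ give an inexpensive check before running the PF-RC.

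The results have limits. The finite-time bound in Theorem~\ref{thm:lower} is informative only when $\Lambda$ is at most a small power of $T$. It does not cover filters that look ahead, revise earlier states or keep arbitrarily small weights, as the filter of \cite{franken} can. We have proved that $\delta_*$ is sharp only for rank one. The exact limit for general $A$, and the boundary cases $\lambda=1$ and $\delta=\delta_*$, remain open.

\appendix

\section{PROOF OF THE COST DICHOTOMY}

The letter $\kappa$ denotes a finite positive constant that may change from line to line. Put $\omega_0=|x_0^*|$ and $r_0=0$, and define
\begin{gather*}
\omega_t=|v_t|+|\varepsilon_t|,\qquad \eta_t=Cv_t+\varepsilon_t,\qquad D_t=K\eta_t-v_t,\\
e_t^n=x_t^n-x_t^*,\qquad \bar e_t=\max_n|e_t^n|,\qquad r_t=\min_m|y_t-CAx^m_{t-1}|_S .
\end{gather*}
With $h_0=\max h\le\bar g$,
\begin{equation}\label{eq:z}
h_0e^{-r_t^2/2}\min_mW^m_{t-1}\le z_t\le h_0e^{-r_t^2/2}.
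\end{equation}
For a particle $x_t^n$ with a designated parent $x^a_{t-1}$, write $\nu=y_t-CAx^a_{t-1}$ and $\zeta=x^n_t-Fx^a_{t-1}-Ky_t$. Then
\begin{equation}\label{eq:err}
\nu=\eta_t-CAe^a_{t-1},\qquad e_t^n=Fe^a_{t-1}+\zeta+D_t .
\end{equation}
In both Appendices A and B we will find $\delta'\ge0$ and variables $U_t\ge0$ such that every particle at time $t\ge1$ has a parent with
\begin{equation}\label{eq:slack}
|\nu|_S^2+|\zeta|_\Sigma^2\le(1+\delta')r_t^2+U_t^2 .
\end{equation}
Since $|\nu|_S\ge r_t$, this implies
\begin{equation}\label{eq:gain}
|\zeta|_\Sigma^2\le\delta'|\nu|_S^2+U_t^2 .
\end{equation}
Set $b_t=U_t+\omega_t$ for $t\ge1$, and $b_0=\bar e_0+\omega_0$.

\begin{lemma}\label{lem:Z}
$-\kappa\sum_{t=0}^T(1+\omega_t^2)\le\log Z_T\le T\log\bar g$, where $\kappa$ depends only on the model.
\end{lemma}
\begin{proof}
The upper bound follows from $g\le\bar g$. For the lower bound, restrict the integral defining $Z_T$ to paths with $|x_t-x_t^*|\le1$ for all $t$. On these paths $|x_0|\le\omega_0+1$, $|x_t-Ax_{t-1}|\le|v_t|+\kappa$ and $|y_t-Cx_t|\le|\varepsilon_t|+\kappa$.
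\end{proof}

\begin{lemma}\label{lem:obs}
If \eqref{eq:slack} holds, there are $\kappa$ and $\theta\in(0,1)$, depending only on the model and $\delta'$, such that
\[
\bar e_t\le\kappa\sum_{s=0}^t\theta^{t-s}(r_s+b_s).
\]
\end{lemma}
\begin{proof}
The pair $(A,CA)$ is detectable because $(A,C)$ is. Hence $\rho(A-\Gamma CA)<1$ for some matrix $\Gamma$ \cite{am}. By \eqref{eq:err},
\[
e^n_t=(A-\Gamma CA)e^a_{t-1}+(\Gamma-K)(\eta_t-\nu)+\zeta+D_t .
\]
By \eqref{eq:slack}, the last three terms have total norm at most $\kappa(r_t+b_t)$. Iterate along the chain of parents.
\end{proof}

In the rest of this appendix the filter is the PF-RC, and constants may also depend on $N$ and on the moment assumption. Put $M_t=\bar g/c_t$ and $M_0=1$, so that $W_t^n\ge1/(NM_t)$. Use the actual parents, take $\delta'=0$, and let $U_t$ be the smallest value for which \eqref{eq:slack} holds. Define
\[
\pi_t(a,dx)=z_t^{-1}W^a_{t-1}h(y_t|x^a_{t-1})\,q(x|x^a_{t-1},y_t)\,dx .
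\]
Under $\pi_t$, the variable $\zeta$ is $\N(0,\Sigma)$ and independent of $a$.

\begin{lemma}\label{lem:step}
Condition on the data, the thresholds and the run up to time $t-1$. Let $p_t$ be the probability that a trial is accepted.
\begin{enumerate}
\item[(i)] $z_t/\bar g\le p_t\le M_tz_t/\bar g$. The accepted pairs $(a,x)$ are i.i.d.\ and independent of $P_t$, with density between $1/M_t$ and $M_t$ relative to $\pi_t$.
\item[(ii)] $\E P_t=(N+1)/p_t$, and $\Pr(P_t\le k)\le kp_t$ for $k>0$.
\item[(iii)] $\Pr(U_t^2>2k)\le\kappa M_tM_{t-1}e^{-k/4}$ for $k>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The acceptance probability $\min(1,g/c_t)$ lies between $g/\bar g$ and $M_tg/\bar g$. Integrating gives the bounds on $p_t$. The density in (i) is $z_t\min(1,g/c_t)/(gp_t)$, which gives its bounds. The independence statements hold for any rejection sampler.

For (ii), $P_t$ is negative binomial, and $P_t\le k$ requires an acceptance among the first $k$ trials.

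For (iii), \eqref{eq:z} gives $\pi_t(|\nu|_S^2>r_t^2+k)\le NM_{t-1}e^{-k/2}$. Also $\pi_t(|\zeta|^2_\Sigma>k)\le2^{d/2}e^{-k/4}$. Apply (i) and a union bound over the $N$ particles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Use Lemma~\ref{lem:step}(iii), the inequality $\min(1,x)\le x^{\min(1,\alpha/2)}$ and the moment assumption. They show that $U_t^2$, $\omega_t^2$ and $\log M_t$ have exponential tails, uniformly in $t\ge1$. These variables therefore have bounded means and are almost surely $O(\log t)$.

By Lemma~\ref{lem:step}(ii) and the Borel--Cantelli lemma, $t^{-2}\le p_tP_t\le t^2$ for all large $t$. Moreover $Nc_t/P_t\le\hat z_t\le2N\bar g/P_t$. Together with \eqref{eq:z} and Lemma~\ref{lem:step}(i), this gives, almost surely,
\begin{equation}\label{eq:Pr}
\log P_t=\tfrac12r_t^2+O(\log t),\qquad-\log\hat z_t=\tfrac12r_t^2+O(\log t).
\end{equation}
From \eqref{eq:err} and \eqref{eq:gain},
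\begin{equation}\label{eq:up}
r_t\le\kappa(\bar e_{t-1}+\omega_t),\qquad\bar e_t\le\kappa\sum_{s=0}^t\|F^{t-s}\|\,b_s .
\end{equation}

(a) By \eqref{eq:up}, $r_t^2$ has bounded mean and is almost surely $O(\log t)$. The cost bound follows from \eqref{eq:Pr}. Jensen's inequality gives $\E\log P_t\le\E\log((N+1)/p_t)\le\kappa$, so $\E|\log\hat z_t|\le\kappa$. Lemma~\ref{lem:Z} completes this case.

(b) By \eqref{eq:up}, $\limsup r_t^{1/t}\le\lambda$ almost surely. For the lower bound, let $l$ be a unit (possibly complex) row vector that is a left eigenvector of $F$ for an eigenvalue of modulus $\lambda$. Put $m_t=\min_n|le_t^n|$. Then $m_t\ge\lambda m_{t-1}-\kappa b_t$, so
\begin{equation}\label{eq:grow}
m_{t+j}\ge\lambda^j\Big(m_t-\kappa\sum_{i\ge1}\lambda^{-i}b_{t+i}\Big),\qquad j\ge0 .
\end{equation}
Let $\chi_t=1+\omega_t+\log M_t+\log M_{t-1}$. The sums $\sum_{i\ge0}\lambda^{-i}\chi_{t+i}$ have bounded means, so by Fatou's lemma their lower limit is almost surely finite. Condition on the data and thresholds. There is then a finite $B$ such that the sum is at most $B$ for infinitely many $t$. Fix such a $t$.

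By Lemma~\ref{lem:step}(iii), $b_s$ has conditional mean at most $\kappa\chi_s$ given the earlier run. The term subtracted in \eqref{eq:grow} thus has conditional mean at most $\kappa B$ given the run up to time $t$. Choose $L$, depending on $B$ but not on $t$, so that this term is at most $L/2$ with conditional probability at least $1/2$.

For complex $w$ and $w'$ we have $\max(|w+w'|,|w-w'|)\ge|w'|$. By the symmetry of $\zeta$, the event $|le^n_t|\ge L$ has $\pi_t$-probability at least $p=\frac12\pi_t(|l\zeta|\ge L)$. This number is positive and does not depend on $t$ or on the past. Since $M_t\le e^B$, Lemma~\ref{lem:step}(i) shows that $m_t\ge L$ with conditional probability at least $(pe^{-B})^N$.

The event $\liminf\lambda^{-s}m_s>0$ therefore has conditional probability at least $\frac12(pe^{-B})^N$ given the run up to time $t-1$, for infinitely many $t$. By L\'evy's zero--one law it occurs almost surely. Since $\bar e_t\ge m_t$, Lemma~\ref{lem:obs} now gives $(\max_{t\le T}r_t)^{1/T}\to\lambda$. Finally, by \eqref{eq:Pr} and Lemma~\ref{lem:Z},
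\[
\log\sum_{t\le T}P_t=\tfrac12\max_{t\le T}r_t^2+O(\log T),\qquad
\log\frac{Z_T}{\widehat Z_T}=\tfrac12\sum_{t\le T}r_t^2+O(T\log T).\qedhere
\]
\end{proof}

\section{PROOF OF THE LOWER BOUND}

Fix $\delta<\delta'<\delta''<\delta_*$. Constants now depend only on the model and these exponents. Let $\mathcal F_t$ be generated by $x^*_{0:t}$, $y_{1:t}$ and the filter's history up to time $t$. Because the filter is online, (U) and (A) remain valid conditionally on $\mathcal F_{t-1}$ and $\eta_t$.

The Gaussian vector $D_t$ has covariance $\Sigma$. It is independent of $\eta_t$, since their cross-covariance is $KS-QC^\tr=0$. As $y_t=CAx^*_{t-1}+\eta_t$, it follows that
\begin{equation}\label{eq:indep}
D_t\text{ is independent of }(\mathcal F_{t-1},\ \eta_t,\ \text{step $t$ of the filter}).
\end{equation}

\begin{lemma}\label{lem:slack}
For any $(\delta,\Lambda)$-filter, parents can be designated so that \eqref{eq:slack} holds. The variable $U_t$ is determined by $y_{1:t}$ and the filter's history up to time $t$, and
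\[
\E[b_t^2\mid\mathcal F_{t-1}]\le\kappa\log\Lambda,\qquad\E b_0^2\le\kappa\log\Lambda .
\]
\end{lemma}
\begin{proof}
Define
\[
\mathcal E_m(x)=|y_t-CAx^m_{t-1}|_S^2+|x-Fx^m_{t-1}-Ky_t|^2_\Sigma,\qquad\mathcal E=\min_m\mathcal E_m .
\]
Designate as the parent of $x$ a particle attaining the minimum. Put $\psi=(1+\delta)/(1+\delta')<1$ and $\varphi=e^{\psi\mathcal E/2}$. The product $f(x|x^m_{t-1})g(y_t|x)$ is a fixed multiple of $e^{-\mathcal E_m(x)/2}$. Its integral against $\varphi$ is therefore at most $\kappa\int e^{-(1-\psi)\mathcal E_m(x)/2}dx\le\kappa$.

By (U), $X=\hat z_t\sum_nW^n_t\varphi(x_t^n)$ satisfies $\E_tX\le\kappa$. By (F), for every $n$,
\[
\tfrac\psi2\,\mathcal E(x_t^n)\le\log^+X+\log\Lambda-\log\hat z_t .
\]
By (F) and \eqref{eq:z},
\[
-\log\hat z_t\le(1+\delta)\big(\tfrac12r_t^2+\log\Lambda-\log h_0\big)+\log^+(z_t^{1+\delta}/\hat z_t).
\]
Hence \eqref{eq:slack} holds with
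\[
U_t^2=\kappa\big(\log^+X+\log\Lambda+\log^+(z_t^{1+\delta}/\hat z_t)\big),
\]
and (A) gives $\E_tU_t^2\le\kappa\log\Lambda$. The bound for $b_0$ is the usual one for a maximum of at most $\Lambda$ Gaussian vectors.
\end{proof}

\begin{lemma}\label{lem:V}
There are a quadratic form $V$ on $\mathbb R^d$ that is positive at some point, and constants $\theta_0\in(0,1)$ and $\theta_1>0$, such that every particle and its parent satisfy
\[
V(e_t^n)\ge V(e^a_{t-1})+\theta_0|V(e^a_{t-1})|+\theta_1|e^a_{t-1}|^2-\kappa b_t^2 .
\]
\end{lemma}
\begin{proof}
We use the strict discrete-time Kalman--Yakubovich--Popov lemma \cite[Theorem~2]{rantzer} in the following form. Let $F$ have no eigenvalue on the unit circle, and let $\Phi(e,\zeta)$ be a real quadratic form. Suppose that its Hermitian extension satisfies $\Phi((\xi I-F)^{-1}\zeta,\zeta)<0$ for all $|\xi|=1$ and all complex $\zeta\neq0$. Then there is a real quadratic form $V$ such that $V(Fe+\zeta)-V(e)-\Phi(e,\zeta)$ is positive definite in $(e,\zeta)$.

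For $\Phi=\delta''|CAe|_S^2-|\zeta|_\Sigma^2$, the hypothesis is exactly $\delta''<\delta_*$. So for some $\theta_2>0$,
\begin{equation}\label{eq:kyp}
V(Fe+\zeta)\ge V(e)+\theta_2|e|^2+\delta''|CAe|_S^2-|\zeta|^2_\Sigma .
\end{equation}
Let $w_1+iw_2$ be an eigenvector of $F$ for an eigenvalue of modulus $\lambda$. Add \eqref{eq:kyp} at $(w_1,0)$ and at $(w_2,0)$. This gives $(\lambda^2-1)(V(w_1)+V(w_2))>0$, so $V$ is positive at some point.

Now take $e=e^a_{t-1}$. By \eqref{eq:err} and \eqref{eq:gain}, $|\zeta|_\Sigma^2\le\delta''|CAe|_S^2+\kappa b_t^2$. Thus
\[
V(Fe+\zeta)\ge V(e)+\theta_2|e|^2-\kappa b_t^2 .
\]
We also have $|Fe+\zeta|\le\kappa(|e|+b_t)$ and $|D_t|\le\kappa b_t$. Adding $D_t$ to the argument therefore changes $V$ by at most $\kappa b_t(|e|+b_t)\le\frac12\theta_2|e|^2+\kappa b_t^2$. Finally, use $|V(e)|\le\kappa|e|^2$.
\end{proof}

In this appendix put $m_t=\min_nV(e^n_t)$. The map $v\mapsto v+\theta_0|v|$ is increasing, so
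\begin{equation}\label{eq:m}
m_t\ge m_{t-1}+\theta_0|m_{t-1}|-\kappa b_t^2 .
\end{equation}

\begin{lemma}\label{lem:escape}
There is a constant $\kappa_0$ with the following property. Let $B\ge\log\Lambda$, let $k\ge1$ be an integer, and put $\tau=\inf\{t:m_t\ge B\}$. With probability at least
\[
1-\frac{e^{\kappa_0B}}k-\frac{\kappa\log\Lambda}B ,
\]
we have $\tau\le k$ and $m_t\ge\frac12B(1+\theta_0)^{t-\tau}$ for all $t\ge\tau$.
\end{lemma}
\begin{proof}
\emph{Before $\tau$, all errors are moderate.} Enlarge $\theta$ in Lemma~\ref{lem:obs} so that $\theta\ge1-\theta_0$, and set
\[
Y_t=\sum_{s=0}^t\theta^{t-s}b_s^2,\qquad Y'_t=\sum_{s=0}^t\theta^{t-s}Y_s .
\]
Lemma~\ref{lem:slack} gives $\E Y_t'\le\kappa\log\Lambda$. By \eqref{eq:m}, $(-m_t)^+\le\theta(-m_{t-1})^++\kappa b_t^2$, so $-m_t\le\kappa Y_t$.

If $1\le s<\tau$, some particle at time $s$ has $V<B$. By Lemma~\ref{lem:V}, its parent satisfies
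\[
\theta_1|e^a_{s-1}|^2\le B-m_{s-1}+\kappa b_s^2\le B+\kappa Y_s .
\]
Hence $r_s^2\le\kappa(B+Y_s)$. Lemma~\ref{lem:obs} and the Cauchy--Schwarz inequality give $\bar e_t^2\le\kappa(B+Y'_t)$ for all $t<\tau$.

\emph{The true state can move away from all particles at once.} Work on the event $G_t=\{\tau>t,\ Y_t'\le B\}$, which belongs to $\mathcal F_t$. By Markov's inequality, $U_{t+1}^2+|\eta_{t+1}|^2\le\kappa B$ with conditional probability at least $1/2$. In that case \eqref{eq:err} and \eqref{eq:gain} give
\[
|e^n_{t+1}-D_{t+1}|\le\kappa\sqrt B\quad\text{for every }n.
\]
Fix $w$ with $V(w)>0$. For a large enough constant $\kappa_1$, the further event $|D_{t+1}-\kappa_1\sqrt B\,w|\le1$ forces $m_{t+1}\ge B$. By \eqref{eq:indep}, it has conditional probability at least $e^{-\kappa B}$. We have used $B\ge\log2$ to absorb constants.

Thus $\Pr(\tau=t+1)\ge e^{-\kappa_0B}\Pr(G_t)$, and so $\sum_t\Pr(G_t)\le e^{\kappa_0B}$. For every $t<k$,
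\[
\Pr(\tau>k)\le\Pr(G_t)+\Pr(Y_t'>B).
\]
Averaging over these $t$ gives $\Pr(\tau>k)\le e^{\kappa_0B}/k+\kappa\log\Lambda/B$.

\emph{After $\tau$, the errors grow.} By \eqref{eq:m}, on $\{\tau<\infty\}$ and for all $j\ge0$,
\[
m_{\tau+j}\ge(1+\theta_0)^j\Big(B-\kappa\sum_{i\ge1}(1+\theta_0)^{-i}b^2_{\tau+i}\Big).
\]
By Lemma~\ref{lem:slack}, the subtracted term has conditional mean at most $\kappa\log\Lambda$ given $\mathcal F_\tau$. It exceeds $B/2$ with probability at most $\kappa\log\Lambda/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
\Xi_T=\sum_{t=0}^T(1+b_t^2)+\sum_{t=1}^T\frac{\hat z_t}{z_t}.
\]
By (U) and Lemma~\ref{lem:slack}, $\Pr(\Xi_T>T^3)\le\kappa T^{-2}\log\Lambda$. From \eqref{eq:z}, $-\log\hat z_t\ge\frac12r_t^2-\log h_0-\hat z_t/z_t$. Lemmas~\ref{lem:Z} and~\ref{lem:obs}, together with $m_T\le\kappa\bar e_T^2$, now give
\begin{equation}\label{eq:lik}
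\log(Z_T/\widehat Z_T)\ge\tfrac12\sum_{t\le T}r_t^2-\kappa\Xi_T\ge\kappa^{-1}\bar e_T^2-\kappa\Xi_T\ge\kappa^{-1}m_T-\kappa\Xi_T .
\end{equation}

For the cost, list the noise vectors of successive propagations as an i.i.d.\ $\N(0,Q)$ sequence $v^{(1)},v^{(2)},\dots$. For $\kappa$ large enough, $\Theta=\sup_j(|v^{(j)}|^2-\kappa\log j)^+$ has finite mean. Follow a particle back through the propagations that actually produced it. Each step maps an error $e$ to $Ae+v^{(j)}-v_t$. If $\rho(A)\le1$, then $\|A^i\|\le\kappa(1+i)^{d-1}$, and therefore
\begin{equation}\label{eq:cost}
m_T\le\kappa\bar e_T^2\le\kappa T^{2d}\Big(\Xi_T+\Theta+\log\sum_{t\le T}P_t\Big).
\end{equation}

Fix $1<\lambda_0<(1+\theta_0)^{1/2}$. Apply Lemma~\ref{lem:escape} with $k=\lfloor T/2\rfloor$ and $B=\log T/(2\kappa_0)$. We may assume $B\ge\log\Lambda$, since otherwise the claimed bound is trivial for large $\kappa$. With probability at least $1-\kappa\log\Lambda/\log T$,
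\[
m_T\ge\tfrac12B(1+\theta_0)^{T/2},\qquad\Xi_T\le T^3,\qquad\Theta\le T .
\]
Then \eqref{eq:lik} and \eqref{eq:cost} give both claims for all $T$ above a constant. Smaller $T$ are covered by enlarging $\kappa$.

For the almost sure statements, let $k\to\infty$ and then $B\to\infty$ in Lemma~\ref{lem:escape}. This shows that $\liminf(1+\theta_0)^{-t}m_t>0$ almost surely. By the Borel--Cantelli lemma, $\Xi_T\le T^3$ for all large $T$. Apply \eqref{eq:lik} and \eqref{eq:cost} again.
\end{proof}

\section{SHARPNESS FOR RANK ONE}

Since $\ell^\tr F=\mu\ell^\tr$, the matrix in \eqref{eq:dstar} equals $S^{-1/2}Cu\,\ell^\tr\Sigma^{1/2}/(\xi-\mu)$. This proves \eqref{eq:rankone}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write a point $x$ as $Ax_{t-1}+(K+J)\nu+\zeta'$. Because $\Sigma\preceq Q$,
\[
\tfrac12|x-Ax_{t-1}|_Q^2\le|\zeta'|_\Sigma^2+|(K+J)\nu|_Q^2 .
\]
Hence $\tilde q\le Hf$. The rejection step is therefore valid, and it returns $x_t\sim\tilde q$ after a geometric number of trials with mean $H$. For the accepted point, $\zeta'\sim\N(0,\Sigma/2)$ independently of the past and of $y_t$.

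Property (U) is the importance sampling identity, and (F) is trivial. For (A), note that $|J\nu|_\Sigma\le\gamma|\nu|_S$ by the Cauchy--Schwarz inequality. Also
\[
\log z_t=\log h_0-\tfrac12|\nu|_S^2,\qquad
\log\frac{\hat z_t}{z_t}=-\tfrac12|J\nu+\zeta'|_\Sigma^2+|\zeta'|_\Sigma^2-\tfrac d2\log2 .
\]
Since $\gamma^2<\delta$,
\[
\log\frac{z_t^{1+\delta}}{\hat z_t}\le\kappa-\tfrac\delta2|\nu|_S^2+\tfrac12\big(\gamma|\nu|_S+|\zeta'|_\Sigma\big)^2\le\kappa\big(1+|\zeta'|_\Sigma^2\big).
\]
This proves (A).

The error satisfies
\[
e_t=(F-JCA)e_{t-1}+J\eta_t+\zeta'+D_t .
\]
The matrix $F-JCA$ has rank at most one, and its trace is $\mu-\ell^\tr JCu=\operatorname{sign}(\mu)(\lambda-\gamma\sigma)$. It is therefore stable. So $\nu=\eta_t-CAe_{t-1}$ is Gaussian, with mean and covariance bounded in $t$.

It follows that $\E|\log\hat z_t|\le\kappa$, and Lemma~\ref{lem:Z} gives the error bound. It also follows that $\log H=O(\log t)$ almost surely. By the Borel--Cantelli lemma, $P_t\le t^2H$ for all large $t$.
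\end{proof}

\section{CALCULATIONS FOR THE EXAMPLES}

\paragraph{The PF-RC is a $(0,3N\bar g/c)$-filter.} As in \cite{kmsl}, $\max(g,c)\min(1,g/c)=g$ and $\E_t[N/(P_t-1)]=p_t$. With the independence in Lemma~\ref{lem:step}(i), these give (U). The weights lie in $[c,\bar g]$, which gives (F). Finally,
\[
\E_t[z_t/\hat z_t]\le\frac{z_t(N+1)}{p_tNc}\le\frac{2\bar g}c ,
\]
and (A) follows from $\log^+x\le\log(1+x)$ and Jensen's inequality.

\paragraph{Percentile thresholds.} Let $c_t$ be a fixed percentile, strictly between $0$ and $100$, of $g(y_t|x)$ for $x\sim p(x_t|y_{1:t-1})$. Then $2\log(\bar g/c_t)$ is a quantile of $|y_t-Cx|_R^2$. By Markov's inequality it is at most a constant times the mean of this variable.

Detectability bounds the Kalman prediction covariances \cite{am}. The mean is thus at most $\kappa(1+|\iota_t|^2)$, where $\iota_t$ is the Kalman innovation. For data drawn from the model, $\iota_t$ is centered Gaussian with bounded covariance. Hence $\sup_t\E c_t^{-\alpha}<\infty$ for small $\alpha$.

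\paragraph{Model \eqref{eq:example}.} We have $S=2$, $K=(\frac12,\frac12)^\tr$ and $\Sigma_{22}=\frac12+\beta^{-2}$. With $u=(\beta,0)^\tr$ and $\ell=(0,1)^\tr$, we get $\mu=-\beta/2$ and $\sigma^2=(\beta^2+2)/4$. This gives the stated $\lambda$ and $\delta_*$.

The BPF propagates each of its $N$ equally weighted particles once, sets $\hat z_t$ to the mean likelihood, and resamples. It satisfies (U) and (F). Consider the particle with the smallest prediction error $\nu$, and let $v\sim\N(0,1)$ be the first coordinate of its noise. Then
\[
-\log\hat z_t\le\kappa+\log N+\tfrac12(\nu-v)^2,\qquad\log z_t\le\kappa-\tfrac14\nu^2 .
\]
So (A) holds for every $\delta>1$ and a suitable $\Lambda$. For fixed particles and $|y_t|\to\infty$, we have $\log z_t\sim-y_t^2/4$ and $\log\hat z_t\sim-y_t^2/2$. By Fatou's lemma, (A) fails for $\delta<1$.

Since $A^2=0$, each BPF particle at a time $t\ge2$ is $Av'+v''$, where $v'$ and $v''$ are among the $2N$ most recent noise vectors. Hence $\E|\log\hat z_t|$ is bounded in $t$, and Lemma~\ref{lem:Z} gives the $O(T)$ error.

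\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\xi^n_t$ be the second coordinate of $x^n_t$. Put $M=\bar g/c$ and $\tilde r_t=\min_m|y_t-\beta\xi^m_{t-1}|=\sqrt2\,r_t$. Each particle satisfies $\xi_t^n=\nu/2+\zeta_2$, where $\zeta_2$ is the second coordinate of $\zeta$.

By Lemma~\ref{lem:step}(i) and Gaussian tail bounds, outside an event of probability $2NTMe^{-s^2/3}=1/(2T)$ we have $|\xi_0^n|\le s$ and $|\zeta_2|\le s$ for all particles before time $T$. In that case $\tilde r_1\ge\beta s\ge10s$, and
\[
\tilde r_{t+1}\ge\beta(\tilde r_t/2-s)-\beta s=\lambda(\tilde r_t-4s).
\]
Since $\lambda\ge5$, this gives $\tilde r_{t+1}-5s\ge\lambda(\tilde r_t-5s)$, so $\tilde r_T\ge5s\lambda^{T-1}$.

By \eqref{eq:z} and Lemma~\ref{lem:step}(i), $p_T\le M\exp(-6s^2\lambda^{2T-2})$. By Lemma~\ref{lem:step}(ii), the conditional probability that $P_T\le\exp(\lambda^{2T-2})$ is at most $Me^{-s^2}\le1/(2T)$.
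\end{proof}

For data drawn from the model, $y_t\sim\N(0,\beta^2+3)$. Hence $\Pr(\max_{t\le T}|y_t|>\beta s)\le2Te^{-s^2/3}\le1/T$ when $\beta\ge10$.

\paragraph{The tracking model.} The pair $(A,C)$ is observable, $\rho(A)=1$, $S=R+\frac1{20}$ and $CA^kQC^\tr=\frac1{20}+\frac k8+\frac{k^2}{12}$. For $|\xi|>1$, the matrix determinant lemma gives
\[
\det(\xi I-F)=(\xi-1)^3\Big(1+S^{-1}\sum_{k\ge1}\xi^{-k}CA^kQC^\tr\Big).
\]
Summing the series yields the polynomial identity
\[
120\,S\det(\xi I-F)=120R(\xi-1)^3+\xi(6\xi^2+13\xi+1).
\]
Substitute $\xi=(1+w)/(1-w)$, which maps the left half-plane onto the unit disc, and multiply by $(1-w)^3$. The result is
\[
(960R-6)w^3+4w^2+30w+20 .
\]
The point $\xi=-1$ is an eigenvalue exactly when $960R-6=0$. The polynomial has a purely imaginary root exactly when $960R-6=6$. By the Routh--Hurwitz criterion, $F$ is stable exactly when $0<960R-6<6$. These three facts give the claims of Section~4.2.

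\end{document}
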